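\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{cite}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\Atr}{A_\mathrm{tr}}
\newcommand{\Btr}{B_\mathrm{tr}}
\newcommand{\Vtr}{V_\mathrm{tr}}
\newcommand{\thtr}{\theta_\mathrm{tr}}
\newcommand{\Ue}{U_\mathrm{e}}
\newcommand{\Aw}{A_\mathrm{w}}
\newcommand{\Au}{A_\mathrm{u}}
\newcommand{\Gu}{\Gamma_\mathrm{u}}
\newcommand{\Gw}{\Gamma_\mathrm{w}}
\newcommand{\GV}{\tilde{\Gamma}_\mathrm{V}}
\newcommand{\Kw}{K_\mathrm{w}}
\newcommand{\Ku}{K_\mathrm{u}}
\newcommand{\sw}{\sigma_\mathrm{w}}
\newcommand{\gw}{\gamma_\mathrm{w}}
\newcommand{\gae}{\gamma_\mathrm{e}}
\newcommand{\nx}{n_\mathrm{x}}
\newcommand{\Dd}{D_\mathrm{des}}
\newcommand{\He}{\mathsf{H}}

\begin{document}

\title{Finite-sample targeted exploration: A short time-domain proof}
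\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-sample guarantee for targeted exploration due to Venkatasubramanian, K\"ohler and Allg\"ower. The guarantee states that a multi-sine input obtained from a semidefinite program identifies a stable linear system to a prescribed accuracy with high probability. The proof (i) controls both the estimation error and the disturbance energy with one Gaussian integral, (ii) compares the trajectory with its periodic steady state in the time domain, and (iii) evaluates the exploration constraint at a single vector. It also closes a gap of a factor of two in the original argument. Three scalar examples show why the printed statement requires small corrections.
\end{abstract}

\section{Introduction}
An identification experiment is most useful if its accuracy can be certified before it is run. Classical experiment design provides such certificates in the limit of long experiments \cite{ljung}. For finite data, self-normalized martingale bounds \cite{pena, abbasi} yield confidence ellipsoids for least squares, and these have been tightened in \cite{flynn, simpson}. However, the ellipsoids depend on the data, so an \textit{a priori} certificate must also predict the excitation. For periodic inputs and Gaussian disturbances, this is done in \cite{wagenmaker} after a burn-in time. The main result of \cite{source}, its Theorem~3, treats a fixed horizon, sub-Gaussian disturbances and uncertain dynamics: an input that is feasible for a certain semidefinite program (SDP) achieves the desired accuracy with probability at least $1-2\delta$. The proof in \cite{source}, the only one known to us, analyzes the spectral lines of the data. It passes through eleven intermediate statements, several of which are imported from the literature.

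Here, we derive this guarantee from two lemmas, and we prove both from first principles. The first is a known self-normalized bound \cite{simpson}, which we apply twice. The second is deterministic and replaces the entire spectral analysis of the data. It rests on the observation that only the total energy of the deviation from the periodic steady state matters, and this energy can be read off from the system equation.

We keep the estimator, the SDP and the probability level of \cite{source}. The statement printed there does not hold verbatim, because two constants disagree with the lemmas they come from and a condition on mirrored frequencies is left implicit. We prove the theorem with the constants of those lemmas and with the condition made explicit, and we give a counterexample for each of the three discrepancies.

\textit{Outline: }Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:prelim} contains the probabilistic bound. Section~\ref{sec:main} bounds the excitation, proves the theorem and compares it with \cite{source}. Section~\ref{sec:examples} presents the counterexamples. The two lemmas are proved in the appendices.

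\textit{Notation: }We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The symbols $(\cdot)^\He$, $(\cdot)^*$, $\otimes$ and $\mathrm{vec}$ stand for conjugate transpose, complex conjugate, Kronecker product and column stacking. Hermitian matrices are ordered by $\succeq$, and $j$ is the imaginary unit. Numbered references to \cite{source} follow its arXiv version.

\section{Problem Statement}\label{sec:problem}
As in \cite{source}, the data are generated by
\begin{align}\label{eq:sys}
x_{k+1}=\Atr x_k+\Btr u_k+w_k,\qquad x_0=0,
\end{align}
with measured state $x_k\in\mathbb{R}^{\nx}$ and input $u_k\in\mathbb{R}^{n_\mathrm{u}}$. The unknown parameter is $\thtr=\mathrm{vec}([\Atr,\Btr])\in\mathbb{R}^{n_\theta}$, and the regressor is $\phi_k=[x_k^\top,u_k^\top]^\top\in\mathbb{R}^{n_\phi}$, so that $n_\theta=\nx n_\phi$. With respect to a filtration $\{\mathcal{F}_k\}$, the disturbance $w_k$ is $\mathcal{F}_k$-measurable and $\phi_k$ is $\mathcal{F}_{k-1}$-measurable.

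\begin{assumption}\label{a:noise}
There is a known $\sw>0$ such that $\mathbb{E}[\exp(\xi^\top w_k)\,|\,\mathcal{F}_{k-1}]\leq\exp(\sw^2\|\xi\|^2/2)$ for all $k$ and all $\xi\in\mathbb{R}^{\nx}$.
\end{assumption}
\begin{assumption}\label{a:stable}
The spectral radius of $\Atr$ is less than one.
\end{assumption}
\begin{assumption}\label{a:prior}
An initial estimate $\hat\theta_0$ and a matrix $D_0\succ0$ with $\|\thtr-\hat\theta_0\|_{D_0\otimes I_{\nx}}\leq1$ are known.
\end{assumption}
Assumption~\ref{a:prior} gives $\|\thtr\|\leq\bar\theta:=\|\hat\theta_0\|+\|D_0^{-1/2}\|$. Controllability, which is also assumed in \cite{source}, is not needed.

Fix a horizon $T$ and set $\Phi=[\phi_0,\dots,\phi_{T-1}]$. Let $U$ and $W$ stack $u_k$ and $w_k$ for $k=0,\dots,T-1$, and let $X$ stack $x_1,\dots,x_T$. Then \eqref{eq:sys} gives
\begin{align}\label{eq:stack}
X=(\Phi^\top\otimes I_{\nx})\thtr+W=\Au U+\Aw W,
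\end{align}
where $\Aw$ and $\Au$ are block lower triangular with $(k,l)$ blocks $\Atr^{k-l}$ and $\Atr^{k-l}\Btr$, $0\leq l\leq k<T$. For $\lambda>0$, the regularized least squares estimate is
\begin{align}\label{eq:est}
\begin{aligned}
\hat\theta_T&=\bar D_T^{-1}(\Phi\otimes I_{\nx})X,\\
\bar D_T&=(\Phi\Phi^\top+\lambda I)\otimes I_{\nx}.
\end{aligned}
\end{align}

\textit{Exploration goal: }Given $\Dd\succ0$ and $\delta\in(0,1)$, the input should ensure, with probability at least $1-2\delta$, that
\begin{align}\label{eq:goal}
\|\hat\theta_T-\thtr\|^2_{\Dd\otimes I_{\nx}}\leq1.
\end{align}

\section{Preliminaries: One probabilistic bound}\label{sec:prelim}
The following lemma is a fixed-time case of \cite[Theorem~1]{simpson}. Appendix~\ref{app:mix} proves it with a single Gaussian integral.

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{a:noise} hold, and let $H$ stack $\mathcal{F}_{k-1}$-measurable matrices $H_k\in\mathbb{R}^{\nx\times d}$, $k=0,\dots,T-1$. Fix $\mu>0$ and $\vartheta\in\mathbb{R}^d$, and set $P=H^\top H+\mu I$. Then, with probability at least $1-\delta$,
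\begin{align*}
\|H^\top W-\mu\vartheta\|_{P^{-1}}^2\leq\mu\|\vartheta\|^2+\sw^2\log\frac{\det(P/\mu)}{\delta^2}.
\end{align*}
\end{lemma}

First, take $H=\Phi^\top\otimes I_{\nx}$, $\mu=\lambda$ and $\vartheta=\thtr$. By \eqref{eq:stack} and \eqref{eq:est}, we have $P=\bar D_T$ and $\hat\theta_T-\thtr=P^{-1}(H^\top W-\lambda\thtr)$. Hence, the lemma yields
\begin{align}\label{eq:event1}
\|\hat\theta_T-\thtr\|^2_{\bar D_T}\leq\lambda\bar\theta^2+\sw^2\log\frac{\det(\bar D_T/\lambda)}{\delta^2}.
\end{align}
Second, take $H=I_{T\nx}$, $\mu=\frac12$ and $\vartheta=0$, which yields $\frac23\|W\|^2\leq\sw^2(T\nx\log3+2\log\delta^{-1})$. Since $9<4e$,
\begin{align}\label{eq:event2}
\tfrac43\|W\|^2\leq\gw:=\sw^2\big((1+\log4)T\nx+4\log\delta^{-1}\big).
\end{align}
By the union bound, \eqref{eq:event1} and \eqref{eq:event2} hold together with probability at least $1-2\delta$. The remaining steps are deterministic.

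\section{Sufficient conditions for targeted exploration in the time domain}\label{sec:main}
We describe the inputs in Section~\ref{sec:input} and bound the resulting excitation in Section~\ref{sec:exc}. The guarantee for the SDP follows in Section~\ref{sec:sdp}.

\subsection{Exploration strategy}\label{sec:input}
Choose distinct frequencies $\omega_1,\dots,\omega_L$ from the grid $\{0,1/T,\dots,(T-1)/T\}$, and apply
\begin{align}\label{eq:input}
u_k=\sum_{i=1}^L\bar u_i\cos(2\pi\omega_ik),\qquad\bar u_i\in\mathbb{R}^{n_\mathrm{u}}.
\end{align}
The frequencies $\omega$ and $1-\omega$ produce the same cosine. If both are selected, we require
\begin{align}\label{eq:mirror}
\bar u_i=\bar u_l\quad\text{whenever}\quad\omega_i+\omega_l=1.
\end{align}
This is implicit in \cite{source}, where the real vectors $\bar u_i$ are treated as Fourier coefficients of a real signal. It is no restriction if all frequencies lie in $[0,\frac12]$, as in the example of \cite{source}. We set $\Ue=\mathrm{diag}(\bar u_1,\dots,\bar u_L)\in\mathbb{R}^{Ln_\mathrm{u}\times L}$, $z_i=e^{j2\pi\omega_i}$ and
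\begin{align*}
V_i=\begin{bmatrix}(z_iI-\Atr)^{-1}\Btr\\ I_{n_\mathrm{u}}\end{bmatrix},\qquad\Vtr=[V_1,\dots,V_L].
\end{align*}
In \cite[(29)]{source}, the point $z_i$ is written as $e^{j\omega_i}$. The factor $2\pi$ is dictated by \eqref{eq:input}.

\subsection{Bounds on excitation}\label{sec:exc}
Fix $\epsilon\in(0,1)$ and an energy level $\bar\gamma\geq0$, and define
\begin{align*}
g_k&=\textstyle\sum_{m\geq k}\|\Atr^m\Btr\|,\\
\Kw&=2T\|\Aw\|^2\gw,\qquad\Ku=2T^2(\|\Au\|^2+1)\bar\gamma+\lambda.
\end{align*}
Let $G$ and $K$ be any constants with
\begin{align}\label{eq:GK}
G^2\geq\textstyle\sum_{k\geq0}g_k^2,\qquad K\geq\Kw+\Ku.
\end{align}
The constants of \cite[Lemmas~4 and~6]{source} are admissible, since they are $K=\Kw+\Ku$ and
\begin{align*}
G=G_\mathrm{tr}:=\textstyle\sum_{i\geq1}i\|\Atr^{i-1}\Btr\|=\sum_{k\geq0}g_k.
\end{align*}
The transient and the disturbance enter through the scalars
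\begin{align*}
\Gu=\tfrac{4L}{T}G^2\bar\gamma,\qquad\Gw=\tfrac LT\|\Aw\|^2\gw.
\end{align*}

\begin{lemma}\label{lem:exc}
Let Assumption~\ref{a:stable} and \eqref{eq:event2}--\eqref{eq:GK} hold, and suppose $\sum_i\|\bar u_i\|^2\leq\bar\gamma$. Then $\bar D_T\preceq KI$, and every unit vector $v\in\mathbb{R}^{n_\phi}$ satisfies
\begin{align}\label{eq:lower}
\tfrac2T\|\Phi^\top v\|^2\geq{}&(1-\epsilon)\|\Ue^\top\Vtr^\He v\|^2\nonumber\\
&-\tfrac{2(1-\epsilon)}{\epsilon}(\Gu+\Gw).
\end{align}
\end{lemma}
Appendix~\ref{app:exc} proves this by comparing $\Phi$ with the regressors of the periodic steady state.

\subsection{Exploration SDP}\label{sec:sdp}
Let $\hat V$ be the counterpart of $\Vtr$ for the initial estimate. As in \cite{source}, the prior knowledge is used to select $\GV$ such that
\begin{align}\label{eq:Vbound}
(\Vtr-\hat V)(\Vtr-\hat V)^\He\preceq\GV.
\end{align}
Fix a linearization point $\tilde U\in\mathbb{R}^{Ln_\mathrm{u}\times L}$ and define
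\begin{align*}
c&=\lambda\bar\theta^2+\nx\sw^2\Big(\log\frac{\nx^2}{\delta^2}+n_\theta\log\frac K\lambda\Big)>0,\\
Z&=\Ue\tilde U^\top+\tilde U\Ue^\top-\tilde U\tilde U^\top,\\
Q&=\Big(\tfrac\lambda T-\tfrac{2(1-\epsilon)}{\epsilon}(\Gu+\Gw)\Big)I-\tfrac{2c}{T}\Dd.
\end{align*}
In the notation of \cite{source}, $2c=C_2+C_3(\bar\gamma)$, where $C_3(\bar\gamma)=2\nx\sw^2n_\theta\log K$. The exploration SDP \cite[(49)]{source} minimizes $\gae$ over $\Ue$, $\gae$ and $\tau\geq0$ subject to
\begin{gather}
\begin{bmatrix}\gae&\mathbf{1}_L^\top\Ue^\top\\\Ue\mathbf{1}_L&\gae I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\bar\gamma&\gae\\\gae&1\end{bmatrix}\succeq0,\label{eq:energy}\\
\begin{bmatrix}(1-\epsilon)Z&0\\0&Q\end{bmatrix}
-\tau\begin{bmatrix}-I&\hat V^\He\\\hat V&\GV-\hat V\hat V^\He\end{bmatrix}\succeq0,\label{eq:lmi}
\end{gather}
where $\mathbf{1}_L$ is the all-ones vector.

\begin{theorem}\label{thm:main}
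(cf.\ \cite[Theorem~3]{source}) Let Assumptions~\ref{a:noise}--\ref{a:prior} hold, with $G$, $K$ and $\GV$ as in \eqref{eq:GK} and \eqref{eq:Vbound}. Let $(\Ue,\gae,\tau)$ be any feasible point of the exploration SDP that satisfies \eqref{eq:mirror}. If the input \eqref{eq:input} is applied, then the estimate \eqref{eq:est} meets the goal \eqref{eq:goal} with probability at least $1-2\delta$.
\end{theorem}
\begin{proof}
It suffices to deduce \eqref{eq:goal} from \eqref{eq:event1} and \eqref{eq:event2}. By \eqref{eq:energy}, we have $\sum_i\|\bar u_i\|^2=\|\Ue\mathbf{1}_L\|^2\leq\gae^2\leq\bar\gamma$, so Lemma~\ref{lem:exc} applies.

Let $v$ be a real unit vector, and evaluate the quadratic form \eqref{eq:lmi} at the stacked vector $(\Vtr^\He v,v)$. The matrix multiplying $\tau$ gives $v^\top\GV v-\|(\Vtr-\hat V)^\He v\|^2$, which is nonnegative by \eqref{eq:Vbound}. Moreover, $\Ue\Ue^\top-Z=(\Ue-\tilde U)(\Ue-\tilde U)^\top\succeq0$. Hence,
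\begin{align*}
0&\leq(1-\epsilon)\|\Ue^\top\Vtr^\He v\|^2+v^\top Qv\\
&\overset{\eqref{eq:lower}}{\leq}\tfrac2T\big(\|\Phi^\top v\|^2+\lambda-c\,v^\top\Dd v\big).
\end{align*}
Since $v$ is arbitrary, $c\,\Dd\otimes I_{\nx}\preceq\bar D_T\preceq KI$. Using these two bounds in \eqref{eq:event1} gives
\begin{align*}
c\,\|\hat\theta_T-\thtr\|^2_{\Dd\otimes I_{\nx}}
\leq\lambda\bar\theta^2+\sw^2\log\frac{(K/\lambda)^{n_\theta}}{\delta^2}\leq c,
\end{align*}
which is \eqref{eq:goal}.
\end{proof}

The unknown norms in $\Gu$, $\Gw$ and $c$ may be replaced by upper bounds, since this only shrinks the feasible set. The proof also shows that the factor $L$ in $\Gw$ and the explicit factors $\nx$ in $c$ can be replaced by one.

\subsection{Discussion}\label{sec:discussion}
\textit{Steps that are removed: }The proof in \cite{source} transforms the transient and the disturbance response to the frequency domain and bounds each spectral line, using \cite[Theorem~2.1]{ljung} for the transient. A second spectral calculation bounds $\bar D_T$ from above. Here, the time-domain estimates \eqref{eq:dev} and \eqref{eq:upper} take the place of these steps. The original proof also imports a vector-valued self-normalized bound, a confidence ellipsoid and a tail bound for $\|W\|$, and then relaxes the radius of the ellipsoid. Lemma~\ref{lem:mix} replaces all four steps.

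\textit{The factor of two: }A cosine with frequency in $(0,\frac12)$ has mean square $\frac12$, whereas \cite[(21)]{source} counts it as one. As a result, \cite[Lemma~3]{source} fails for the input \eqref{eq:input}. For $L=n_\mathrm{u}=1$ and $\omega_1=\frac14$, its last diagonal entry claims that $\frac12\bar u_1^2\geq(1-\epsilon)\bar u_1^2$ for all $\epsilon\in(0,1)$. This is why \eqref{eq:lower} contains $\frac2T$ instead of $\frac1T$. The SDP is nevertheless valid, because it provides for a squared radius $2c$ while \eqref{eq:event1} needs only $c$.

\textit{The printed constants: }Equation (41) of \cite{source} splits the logarithm of the sum in its Lemma~6 into a sum of logarithms, which amounts to $K=\Kw\Ku$. Theorem~\ref{thm:main} covers this choice whenever $\Kw\Ku\geq\Kw+\Ku$, for instance if both factors are at least $2$. The proof of \cite[Proposition~3]{source} needs the same inequality. Next, for $\|\Atr^k\|\leq C\rho^k$ with $\rho\in(0,1)$, equation (34) of \cite{source} shifts an index in $G_\mathrm{tr}$ and arrives at
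\begin{align}\label{eq:Gprinted}
G=\|\Btr\|C\rho/(1-\rho)^2.
\end{align}
Theorem~\ref{thm:main} covers this choice whenever it does bound $G_\mathrm{tr}$. It also covers it for every $\rho\geq0.55$. Indeed,
\begin{align*}
\sum_{k\geq0}g_k^2\leq\frac{\|\Btr\|^2C^2}{(1-\rho)^2(1-\rho^2)},
\end{align*}
and the right-hand side is at most the square of \eqref{eq:Gprinted} if $\rho+\rho^2+\rho^3\geq1$. Section~\ref{sec:examples} shows that neither printed choice is valid without some restriction.

\textit{Origin of the ingredients: }Lemma~\ref{lem:mix} is not new, and its proof is the method of mixtures \cite{pena, abbasi}. A radius of the form \eqref{eq:event1}, with no cross term between bias and noise, appears in \cite{flynn} for scalar outputs and in \cite[Corollary~1]{simpson} for vector outputs. Gaussian averaging is used for sub-Gaussian norms in \cite{hsu}, and \cite[Corollary~4]{simpson} obtains a variant of \eqref{eq:event2} in the same way as we do. Splitting a trajectory into steady state, transient and disturbance response is classical, and is used for finite-sample identification in \cite{wagenmaker}. The SDP, the use of Young's inequality with weight $\epsilon$, and the linearization at $\tilde U$ come from \cite{source, robust}. Our treatment of $\tau$ is the elementary direction of the S-lemma invoked in \cite{source}. What we add is Lemma~\ref{lem:exc}, together with the observation that it combines with \eqref{eq:event1} and \eqref{eq:event2} to give the constants of the SDP.

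\section{Counterexamples}\label{sec:examples}
The following examples play no role in the proof. They show that the three corrections to \cite{source} cannot be omitted. Throughout, $\nx=n_\mathrm{u}=1$, $\Btr=1$, $\epsilon=\frac12$, $\tilde U=\Ue$ and $\hat\theta_0=\thtr$, so that $\hat V=\Vtr$. We take $w_k=0$, which satisfies Assumption~\ref{a:noise} for every $\sw$.

\textit{Split logarithm: }Let $\Atr=0$, $\sw^2=\lambda=\bar\gamma=s$ and $K=\Kw\Ku$. Both factors are proportional to $s$, so $c=s(2\log s+\mathrm{const})$, which is negative for small $s>0$. Then $(\Ue,\gae,\tau)=(0,0,0)$ is feasible for $\Dd=dI$ with any sufficiently large $d$. However, $\hat\theta_T=0$, and \eqref{eq:goal} fails if $d>1$.

For the other two examples, let $L=2$, $\bar u_1=-\bar u_2=s$, $\gae^2=\bar\gamma=2s^2$, $\tau=s^2/2$, $\sw=\lambda=1$, $\Dd=sI$ and $K=\Kw+\Ku$. Then \eqref{eq:energy} holds and $c=O(\log s)$ as $s\to\infty$. The quadratic form \eqref{eq:lmi} at $(y,v)$, divided by $s^2$, tends to
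\begin{align*}
\|y-\tfrac12\Vtr^\He v\|^2+v^\He\big(\tfrac14\Vtr\Vtr^\He-\tfrac{32G^2}{T}I-\tfrac12\GV\big)v.
\end{align*}
A large $D_0$ permits an arbitrarily small $\GV$. Hence, the point is feasible for large $D_0$ and all large $s$, provided that
\begin{align}\label{eq:test}
\Vtr\Vtr^\He\succ(128G^2/T)I.
\end{align}

\textit{Mirrored frequencies: }Let $\Atr=0$, $G=G_\mathrm{tr}=1$, $T=128$ and $(\omega_1,\omega_2)=(\frac14,\frac34)$, which violates \eqref{eq:mirror}. Then $\Vtr\Vtr^\He=2I$, so \eqref{eq:test} holds. The two cosines cancel, so $\hat\theta_T=0$ and \eqref{eq:goal} fails for $s>1$.

\textit{Shifted index: }Let $\Atr=\rho$, $C=1$, $T=2$ and $(\omega_1,\omega_2)=(0,\frac12)$, with $G$ from \eqref{eq:Gprinted}. As $\rho\to0$, we have $\Vtr\Vtr^\He\to2I$ and $G\to0$, so \eqref{eq:test} holds for some $\rho>0$. Since $u_0=0$, we have $x_0=x_1=0$. The estimate of $\Atr$ is therefore zero, and \eqref{eq:goal} fails for $s>\rho^{-2}$.

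\section{Conclusion}
We proved the finite-sample guarantee of \cite{source} from one Gaussian integral and one comparison with the periodic steady state. The argument needs no spectral analysis of the transient or the disturbance, and it accounts for the actual energy of the cosine inputs. It applies to the original exploration SDP once three small discrepancies in its statement are corrected.

\appendices

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
\begin{proof}
For fixed $\eta\in\mathbb{R}^d$, let
\begin{align*}
M(\eta)=\exp\Big(\frac{2\eta^\top H^\top W-\|H\eta\|^2}{2\sw^2}\Big).
\end{align*}
Conditioning on $\mathcal{F}_{k-1}$ for $k=T-1,\dots,0$, and using Assumption~\ref{a:noise} with the $\mathcal{F}_{k-1}$-measurable vector $\xi=H_k\eta/\sw^2$, gives $\mathbb{E}[M(\eta)]\leq1$. Let $\bar M$ be the average of $M(\eta)$ over $\eta\sim\mathcal{N}(-\vartheta,\sw^2\mu^{-1}I)$. By Tonelli's theorem, $\mathbb{E}[\bar M]\leq1$. With $r=H^\top W-\mu\vartheta$, completing the square gives
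\begin{align*}
&2\eta^\top H^\top W-\|H\eta\|^2-\mu\|\eta+\vartheta\|^2\\
&\qquad=\|r\|^2_{P^{-1}}-\mu\|\vartheta\|^2-\|\eta-P^{-1}r\|_P^2.
\end{align*}
Integrating over $\eta$, we obtain
\begin{align*}
\bar M=\det(P/\mu)^{-1/2}\exp\Big(\frac{\|r\|^2_{P^{-1}}-\mu\|\vartheta\|^2}{2\sw^2}\Big).
\end{align*}
By Markov's inequality, $\bar M\leq1/\delta$ with probability at least $1-\delta$. Taking logarithms proves the claim.
\end{proof}

\section{Proof of Lemma \ref{lem:exc}}\label{app:exc}
\begin{proof}
Extend \eqref{eq:input} to all $k\in\mathbb{Z}$. The Cauchy--Schwarz inequality gives $\|u_k\|^2\leq L\bar\gamma$. We repeatedly use Young's inequality,
\begin{align}\label{eq:young}
\|p+q\|^2\leq\tfrac1t\|p\|^2+\tfrac1{1-t}\|q\|^2,\qquad t\in(0,1).
\end{align}

\textbf{Part I (steady state).} The periodic solution of the undisturbed recursion is $x_k^\circ=\sum_{m\geq0}\Atr^m\Btr u_{k-1-m}$. Let $\Phi^\circ$ be $\Phi$ with $x_k^\circ$ in place of $x_k$. Summing the geometric series shows that the $k$th column of $\Phi^\circ$ is $\mathrm{Re}\sum_iV_i\bar u_iz_i^k$. Set $\alpha_i=v^\top V_i\bar u_i$, and apply $2(\mathrm{Re}\,\zeta)^2=|\zeta|^2+\mathrm{Re}(\zeta^2)$ to $\zeta=\sum_i\alpha_iz_i^k$. Since the $z_i$ are distinct $T$th roots of unity, averaging over $k=0,\dots,T-1$ gives
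\begin{align}\label{eq:steady}
\tfrac2T\|(\Phi^\circ)^\top v\|^2&=\sum_i|\alpha_i|^2+\mathrm{Re}\sum_{i,l:\,z_iz_l=1}\alpha_i\alpha_l\nonumber\\
&\geq\sum_i|\alpha_i|^2=\|\Ue^\top\Vtr^\He v\|^2.
\end{align}
The inequality holds because $z_iz_l=1$ implies $V_l=V_i^*$ and, by \eqref{eq:mirror}, $\bar u_l=\bar u_i$, so that $\alpha_l=\alpha_i^*$.

\textbf{Part II (lower bound).} From \eqref{eq:sys},
\begin{align*}
x_k-x_k^\circ=-\Atr^kx_0^\circ+\sum_{l=0}^{k-1}\Atr^{k-1-l}w_l.
\end{align*}
The series for $x_0^\circ$ gives $\|\Atr^kx_0^\circ\|^2\leq L\bar\gamma g_k^2$. The last sum vanishes for $k=0$ and then runs through the blocks of $\Aw W$. Thus, \eqref{eq:young} with $t=\frac14$, \eqref{eq:GK} and \eqref{eq:event2} yield
\begin{align}\label{eq:dev}
\|\Phi-\Phi^\circ\|_F^2&\leq4L\bar\gamma G^2+\tfrac43\|\Aw\|^2\|W\|^2\nonumber\\
&\leq T(\Gu+\Gw).
\end{align}
Now \eqref{eq:young} with $t=\epsilon$ gives
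\begin{align*}
\|(\Phi^\circ)^\top v\|^2\leq\tfrac T\epsilon(\Gu+\Gw)+\tfrac1{1-\epsilon}\|\Phi^\top v\|^2.
\end{align*}
Multiplying by $2(1-\epsilon)/T$ and using \eqref{eq:steady} proves \eqref{eq:lower}.

\textbf{Part III (upper bound).} Since $L\leq T$, we have $\|U\|^2\leq T^2\bar\gamma$. By $x_0=0$, \eqref{eq:stack} and \eqref{eq:young} with $t=\frac12$,
\begin{align}\label{eq:upper}
\|\Phi\|_F^2&\leq\|X\|^2+\|U\|^2\nonumber\\
&\leq2\|\Aw\|^2\gw+(2\|\Au\|^2+1)T^2\bar\gamma\leq K-\lambda.
\end{align}
Hence, $\bar D_T\preceq KI$.
\end{proof}

\end{document}
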